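# SHARP BOUNDS ON THE MUTUAL INFORMATION CREATED BY MAXIMUM ENTROPY IN A NONLINEAR MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum Entropy (ME) often replaces Minimal Mutual Information (MMI) in blind source separation. For linear mixtures of centred sources, ME preserves separating solutions up to scaling, even if the output activations do not match the source distributions. Theis and Lang stated the same for layered networks.

We show that this fails with two layers, and determine by how much. Let $\Delta$ be the Kullback–Leibler mismatch of the sources, and $I^*$ the mutual information at the entropy maximum next to the separating weights. Consider square networks of any depth with sufficiently smooth activations, bi-Lipschitz hidden units and nonsingular Fisher information. If the relative density error tends to zero uniformly together with its derivative, then $I^*\le(1/4+o(1))\Delta$.

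Two-layer networks with leaky tanh units and logistic outputs attain the constant $1/4$ in every dimension $N\ge2$, for mixtures arbitrarily close to linear. Without control of the derivative, the sharp constant in these networks is $1$. Neither freezing the diagonal weights nor learning the output activations within a finite-dimensional smooth family lowers these constants.

## 1. INTRODUCTION

Blind source separation (BSS) asks for independent sources to be recovered from an unknown mixture. MMI, proposed by Comon [1], minimizes the dependence of the outputs directly. ME, due to Bell and Sejnowski [2], passes the outputs through bounded activations and maximizes their joint entropy. This amounts to maximum likelihood with a guessed source density [3]. Since the guess is rarely right, one needs to know what a wrong guess costs.

In the linear case, Yang and Amari [4] showed that separating matrices are stationary up to scaling whenever the sources are centred. Cardoso [5] traces this robustness to the orthogonality of two manifolds of distributions, the product laws and the linear mixtures. Theis and Lang [6] stated an extension of the Yang–Amari theorem to layered networks (see also [7]), and recommended fixing the diagonal weights late in training.

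Other work points the opposite way. Taleb and Jutten [8] stress the need for accurate score functions in post-nonlinear mixtures, and Almeida [9] learns the output activations. Misspecified likelihoods are known to be inconsistent in general transformation models [10]. Some bias is therefore plausible. However, we know of no earlier bound on the dependence it causes, apart from the immediate inequality $I^*\le\Delta$.

In this paper we start ME at an exact solution and find the largest fraction of the mismatch that it turns into dependence. For small mismatch, the worst case over our models is $1/4$ above Hölder smoothness one and $1$ below it. The upper bound develops Cardoso's geometric picture, using the standard expansion of a misspecified likelihood [11] and the principal angles between two subspaces [12]. The lower bounds rest on two constructions. The first tunes the gain of the hidden layer until a principal angle is exactly $45^\circ$. The second uses a small smooth error to move the weights, and this movement turns a much larger oscillating error into dependence.

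## 2. THE MODEL

Let $N\ge2$, and let the **source vector** $S$ have density $p=\prod_k p_k$ on $\mathbb R^N$. For invertible $N\times N$ matrices $w=(W^{(1)},\dots,W^{(n)})$ put
$$F_w=W^{(n)}\circ\sigma\circ\cdots\circ\sigma\circ W^{(1)},$$
where $\sigma$ acts componentwise. The **mixed vector** is $X=F_{w_0}^{-1}(S)$, so $w_0$ solves the BSS problem. The network output is $g(F_w(X))$ with $g=g_1\times\dots\times g_N$. We assume throughout:

- The function $\sigma$ is real analytic, $\inf\sigma'>0$, and each derivative of positive order is bounded.
- Each $g_k$ is the distribution function of a smooth density $q_k>0$ with $\int e^{\epsilon|s|}q_k<\infty$ for some $\epsilon>0$. The function $\psi_k=-q_k'/q_k$ and each of its derivatives are bounded.

We train in the relative coordinates of [6], $W^{(\nu)}=(\mathrm{Id}+B^{(\nu)})W_0^{(\nu)}$. We also allow adaptive output activations $g\circ(\mathrm{id}+\phi)$, with $\phi$ in a finite-dimensional space $\Phi$ of componentwise maps. These maps are real analytic with bounded derivatives of every positive order. Since scalings are already available, $\Phi$ is assumed to contain no nonzero linear map.

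The parameter $b=(B^{(1)},\dots,B^{(n)},\phi)$ ranges over a linear space $\mathcal B$. In **free training** all entries vary. In **frozen training** $\Phi=0$ and every $B^{(\nu)}$ has zero diagonal.

Put $T_b=(\mathrm{id}+\phi)\circ F_w\circ F_{w_0}^{-1}$ and $Y_b=T_b(S)$. Let $H(b)$ be the entropy of $g(Y_b)$ and $I(b)$ its mutual information. With $q=\prod_kq_k$, the usual decomposition [5] reads
$$-H(b)=D(Y_b\|q)=I(b)+\sum_kD(Y_{b,k}\|q_k).\tag{1}$$
The **mismatch** is $\Delta=D(p\|q)=-H(0)$. By (1), $H(b)\ge H(0)$ implies $I(b)\le\Delta$.

From now on $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(q)$, and $f=p/q$ is bounded. Define
$$\ell_b(s)=\log\frac{q(T_bs)\,|\det DT_b(s)|}{q(s)},$$
and let $\rho_bq$ be the density of $Y_b$. A change of variables gives
$$H(b)=-\Delta+\langle f,\ell_b\rangle,\qquad \rho_b=(fe^{-\ell_b})\circ T_b^{-1},\qquad Ee^{\ell_b}=1.\tag{2}$$

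For small $b$, the maps $T_b^{\pm1}$ are compositions of linear maps and componentwise maps with bounded derivatives. Moreover $\log q$ and $\log\sigma'$ have bounded derivatives. Hence
$$|T_b^{\pm1}(s)-s|+|\ell_b(s)|\le C|b|(1+|s|),\tag{3}$$
and all derivatives of $T_b^{\pm1}$ and $\ell_b$ in $(b,s)$ grow at most polynomially in $s$. Together with the exponential moment, this justifies the differentiations under the integral below.

The **score** of a vector field $v$ is $\operatorname{div}(qv)/q$. The function $t_b=\partial_\epsilon\ell_{\epsilon b}|_{\epsilon=0}$ is the score of $v_b=\partial_\epsilon T_{\epsilon b}|_{\epsilon=0}$. The model is **regular** if $b\mapsto t_b$ is injective on $\mathcal B$, that is, if its Fisher information is nonsingular.

## 3. THE MAIN THEOREMS

In a regular model there is a fixed ball $U$ about $b=0$ on which $H$ is strictly concave with an interior maximum $b^*$, once $p$ is close to $q$ in the sense of Lemma 4.1. This is where the gradient flow of $H$ ends when started at the exact solution. Write $I^*=I(b^*)$ and $p_k=(1+m_k)q_k$.

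**Definition 3.1.** *For $L>0$ let*
$$K(L)=\lim_{\eta\to0}\ \sup\left\{I^*/\Delta:\ p\ne q,\ \|m_k\|_\infty\le\eta,\ \operatorname{Lip}(m_k)\le L\text{ for all }k\right\}.$$
*Let $P$ be the orthogonal projection onto the additive functions $\sum_kh_k(s_k)$, and $Q$ the one onto $\mathcal S=\{t_b:b\in\mathcal B\}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $QP$ on $\mathcal S$, and put*
$$\kappa=\max_j\lambda_j(1-\lambda_j)\le\tfrac14.$$

The $\lambda_j$ are the squared cosines of the principal angles between the two subspaces.

**Theorem 3.2.** *Consider a regular model of any depth.*

*(a) There is a constant $C$, depending only on the model, such that $\sqrt\kappa\le\sqrt{K(L)}\le\sqrt\kappa+CL$ for all $L>0$.*

*(b) If $\kappa>0$, then $K(L)\to1$ as $L\to\infty$.*

*(c) Let $\kappa>0$. For all $\Delta_0,\epsilon>0$ there are sources with smooth positive densities whose distribution functions are uniformly within $\epsilon$ of the $g_k$, and for which*
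$$|\Delta-\Delta_0|<\epsilon,\qquad I^*>\Delta-\epsilon.$$

*If $\sigma$ and all $\phi\in\Phi$ are odd and the $q_k$ are even, sources with even densities suffice for all the lower bounds.*

By (c), $I^*$ can be arbitrarily large while the activations are uniformly as close as we like to the true distribution functions. Parts (a) and (b) give a smoothness threshold.

**Corollary 3.3.** *In a regular model with $\kappa>0$, replace the Lipschitz bound in Definition 3.1 by $\|m_k\|_{C^\alpha}\le1$. The resulting constant is $\kappa$ for $\alpha>1$, and $1$ for $0<\alpha<1$.*

We next show that $\kappa$ can equal $1/4$. The **standard model** has two layers, logistic outputs, and
$$\sigma(u)=u+c\tanh u,\qquad W_0^{(1)}=A,\qquad W_0^{(2)}=A^{-1}.$$
Call $A$ **dense** if it is invertible and has no zero entry.

**Theorem 3.4.** *Consider the standard model with any $N\ge2$ and $c>0$.*

*(a) For every dense $A$, both free and frozen training are regular. If $\Phi=0$, both have $\kappa>0$.*

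*(b) In frozen training, every dense $A$ has a multiple $rA$, $r>0$, for which $\kappa=1/4$.*

*(c) In free training with any $\Phi$, there is a dense $A$ of condition number below $2$ for which $\kappa=1/4$.*

In (c), the map $F_{w_0}(x)-x=cA^{-1}\tanh(Ax)$ has Lipschitz constant below $2c$. An arbitrarily weak nonlinearity therefore produces the full constant.

Theorems 3.2 and 3.4(a) contradict [6, Theorem 3.2], which would give $b^*=0$ in frozen training with even sources. Section 5 transfers the examples to the bounded activations used there. The gap is in the appendix of [6], where $g^{(1)-1}(z)$ is replaced by $Dg^{(1)-1}(z)z$. The error of this replacement does not decrease with the weight perturbation. In addition, a matrix that depends on the sources is later taken out of the integrals.

## 4. PROOF OF THE MAIN THEOREMS

We first locate the entropy maximum and compute its mutual information.

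**Lemma 4.1.** *A regular model has a closed ball $U\subset\mathcal B$ about $0$ with the following property. Along any sequence of sources with $f\to1$ weakly in $L^2(q)$, the Hessian of $H$ is eventually negative definite on $U$, and the maximum $b^*$ is interior. Moreover $b^*\to0$ and*
$$t_{b^*}=Qf+o(\|Qf\|).$$

*Proof.* Differentiating $Ee^{\ell_b}=1$ shows that $Et_b=0$, and that the Hessian of $E\ell_b$ at $0$ is the form $-\|t_b\|^2$. Choose $U$ so that this Hessian stays negative definite on $U$, and so that the bounds on $e^{|\ell_b|}$ and $e^{|\ell_b\circ T_b^{-1}|}$ given by (3) lie in $L^4(q)$.

The second derivatives of $\ell_b$, $b\in U$, form a compact subset of $L^2(q)$. So the Hessian of $H$ converges to that of $E\ell_b$ uniformly on $U$. The differential of $H$ at $0$ is $b\mapsto\langle Qf,t_b\rangle$, and $Qf\to Q1=0$. Uniform strong concavity gives $|b^*|=O(\|Qf\|)$. Hence $b^*$ is eventually interior, and stationarity reads
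$$\langle Qf-t_{b^*},t_b\rangle=o(|b^*|)\,|b|\qquad(b\in\mathcal B).\qquad\square$$

**Lemma 4.2.** *In a regular model, let $\eta=\max_k\|m_k\|_\infty\to0$ with $\operatorname{Lip}(m_k)\le L$. Put $m=\sum_km_k(s_k)$ and $\tilde m=m\circ T_{b^*}^{-1}$. Then eventually $\|\tilde m-m\|\le CL\|m\|$, with $C$ independent of $L$, and*
$$2\Delta=(1+o(1))\|m\|^2,\qquad 2I^*=\|(1-P)(\tilde m-Qm)\|^2+o(\|m\|^2).$$

*Proof.* Put $\epsilon=\|m\|$, so that $\epsilon^2=\sum_k\|m_k\|^2$. We have $|f-1-m|\le C\eta\sum_k|m_k|$. By Lemma 4.1, $t_{b^*}=Qm+o(\epsilon)$ and $|b^*|\le C\epsilon$. Now (3) gives $\|m_k\circ T_{b^*}^{-1}-m_k\|\le CL\epsilon$ for each $k$.

By Taylor's formula, $e^{-\ell_b}\circ T_b^{-1}=1-t_b+O(|b|^2)$ in $L^3(q)$. Inserting these estimates in (2), we find for $\rho=\rho_{b^*}$ that
$$\|\rho-1-(\tilde m-Qm)\|=o(\epsilon),\qquad E|\rho-1|^3=O(\eta\epsilon^2+\epsilon^3)=o(\epsilon^2).$$
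For $x\ge-1$ we have
$$|(1+x)\log(1+x)-x-x^2/2|\le|x|^3.$$
Taking $x=m_k$ gives the formula for $\Delta$. Next take $x=\rho-1$ and $x=E[\rho-1\mid y_k]$. Conditional expectation contracts $L^3$, and $\sum_k\|E[\rho-1\mid y_k]\|^2=\|P(\rho-1)\|^2$. So (1) gives
$$2I^*=\|\rho-1\|^2-\|P(\rho-1)\|^2+o(\epsilon^2).\qquad\square$$

**Proof of Theorem 3.2(a).** The operator $M=PQP$ has the same nonzero eigenvalues as $QPQ$. For additive $m$,
$$\|(1-P)Qm\|^2=\langle m,(M-M^2)m\rangle\le\kappa\|m\|^2.\tag{4}$$
Since $(1-P)m=0$, Lemma 4.2 gives the upper bound.

If $\kappa>0$, equality holds in (4) for an eigenvector of $M$. It has mean zero because $M1=0$. Approximate it by $h=\sum_kh_k(s_k)$, where each $h_k$ is smooth, has mean zero and is constant outside a compact set. Take $m=\delta h$ with $\delta\to0$. The Lipschitz constants tend to zero, so Lemma 4.2 gives $I^*/\Delta\to\|(1-P)Qh\|^2/\|h\|^2$. This proves the lower bound. $\square$

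**Proof of Theorem 3.2(b), (c).** Fix $h$ as above with $(1-P)Qh\ne0$. Write $Qh=t_{b_0}$ and $v=v_{b_0}$. A componentwise field has an additive score. So, after renumbering, $\partial_lv_1\not\equiv0$ for some $l\ne1$.

Let $G$ be an even real trigonometric polynomial without constant term, and fix $\xi>0$. Put
$$G_\delta(s)=G(\xi s_1/\delta)-EG(\xi s_1/\delta),\qquad m=\delta h+\beta G_\delta,$$
where $\beta=\beta(\delta)\in(0,1]$ and $G$ will be chosen so that the densities are positive. Then
$$f=\prod_k(1+\delta h_k)+\beta G_\delta\prod_{k\ne1}(1+\delta h_k),$$
which tends weakly to $1$ as $\delta\to0$. Two integrations by parts in $s_1$ show that $EG(\xi s_1/\delta)=O(\delta^2)$, and that the second summand has inner product $O(\delta^2)$ with each $t_b$. Thus $Qf=\delta Qh+O(\delta^2)$, and Lemma 4.1 gives $b^*=\delta b_0+o(\delta)$.

It follows that $T_{b^*}^{-1}(y)=y-\delta v(y)+o(\delta)$ for each $y$. By bounded convergence,
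$$\|G_\delta\circ T_{b^*}^{-1}-\tilde G_\delta\|\to0,\qquad\text{where }\tilde G_\delta(y)=G\big(\xi y_1/\delta-\xi v_1(y)\big).\tag{5}$$
We claim that this oscillation almost disappears from the marginals:
$$\gamma(\xi):=\limsup_{\delta\to0}\|P\tilde G_\delta\|\longrightarrow0\qquad(\xi\to\infty).\tag{6}$$
It suffices to treat one Fourier mode $e^{\mathrm ij(\xi y_1/\delta-\xi v_1)}$ with $j\ne0$. Its mean, and its conditional expectation given $y_k$ for $k\ne1$, tend to zero with $\delta$ by the Riemann–Lebesgue lemma. Its conditional expectation given $y_1$ has modulus $|E[e^{-\mathrm ij\xi v_1}\mid y_1]|$. Since $v_1$ is analytic, $\partial_lv_1\ne0$ almost everywhere. So for almost every $y_1$ the conditional law of $v_1$ has a density, and this modulus tends to zero as $\xi\to\infty$. Bounded convergence proves (6).

For (b), take $G=\cos$ and $\beta=\beta_0\delta$. For small $\delta$ the Lipschitz constants are at most $\beta_0\xi+1$. Also $\|\tilde G_\delta\|^2\to1/2$, $\|m\|^2/\delta^2\to\|h\|^2+\beta_0^2/2$, and $Qm/\delta\to Qh$. Lemma 4.2 and (5) give
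$$\sqrt{K(\beta_0\xi+1)}\ \ge\ \frac{\beta_0(2^{-1/2}-\gamma(\xi))-\|h\|}{(\|h\|^2+\beta_0^2/2)^{1/2}}.$$
The right side tends to $1$ as $\beta_0,\xi\to\infty$. Since $K$ is nondecreasing and at most $1$, (b) follows.

For (c), take $\beta=1$. Choose $G>-1$ so that $(1+G)\log(1+G)$ has mean $\Delta_0$ over a period. A suitable convex combination of $1$ and a Fejér kernel of high order serves as $1+G$. As $\delta\to0$, we have $\Delta\to\Delta_0$, and the source distribution functions converge uniformly to the $g_k$.

By (2) and (5), $H(b^*)=-\Delta+o(1)$ and $\|\rho_{b^*}-1-\tilde G_\delta\|\to0$. Bounding each marginal divergence in (1) by the $\chi^2$-divergence gives
$$I^*\ge\Delta-\|P(\rho_{b^*}-1)\|^2-o(1)\ge\Delta-\gamma(\xi)^2-o(1).$$
Choose $\xi$ large and then $\delta$ small.

Finally, under the symmetry assumptions every $t_b$ is even. Replacing each $h_k$ by its even part preserves $Qh$ and does not increase $\|h\|$. All the sources constructed are then even. $\square$

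**Proof of Corollary 3.3.** For $\alpha>1$, interpolation shows that $\|m_k'\|_\infty\to0$ as $\eta\to0$. So (a) bounds the constant by $\kappa$, and the sources $m=\delta h$ give equality. For $\alpha<1$, a function with Lipschitz constant $L$ and supremum norm $\eta$ has Hölder seminorm at most $L^\alpha(2\eta)^{1-\alpha}$. So the constant is at least $K(L)$ for every $L$. $\square$

We turn to the standard model. Write $B=B^{(1)}$ and $\Gamma=B^{(2)}$. Let $a_i$ be the rows of $A$ and $\omega_i$ the columns of $A^{-1}$, and put $u=\sigma^{-1}(As)$. Then
$$v_b=\phi(s)+\Gamma s+\sum_{i,j}B_{ij}\,\sigma'(u_i)u_j\,\omega_i.$$
Let $\psi(s)=\tanh(s/2)$ act componentwise. Put $\theta=\sigma''/\sigma'$, which is odd, nonzero away from $0$ and exponentially decaying. The score of $\Gamma_{kl}$ is $\delta_{kl}-\psi(s_k)s_l$, and that of $B_{ij}$ is
$$t_{ij}=\delta_{ij}+\big[\theta(u_i)-(\psi(s)\cdot\omega_i)\,\sigma'(u_i)\big]u_j.\tag{7}$$
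We need two lemmas, which are proved in Section 7.

**Lemma 4.3.** *If $A$ is dense and $t_b$ is additive, then $B=0$ and $\Gamma$ is diagonal.*

**Lemma 4.4.** *Let $A$ be dense and $n_0=N+\dim\Phi$. As $r\to\infty$, we have $\lambda_1(rA)\to0$ in frozen training, and $\lambda_{n_0+1}(rA)\to0$ in free training.*

**Proof of Theorem 3.4.** If $t$ is the score of $v=v_b$ and $\bar v_k=E[v_k\mid s_k]$, integration by parts gives
$$E[t\mid s_k]=(q_k\bar v_k)'/q_k.\tag{8}$$
Since $q_k\bar v_k$ vanishes at infinity, $Pt$ determines every $\bar v_k$. In particular, a componentwise field is determined by its score.

(a) Suppose $t_b=0$. By Lemma 4.3, $B=0$ and $v_b=\phi+\Gamma s$ is componentwise. Hence $v_b=0$. As $\Phi$ contains no nonzero linear map, $b=0$. This proves regularity.

Now suppose that $\Phi=0$ and $\kappa=0$. Each eigenvector $t$ of $QP$ on $\mathcal S$ then satisfies $Pt=0$ or $Pt=t$, so $P\mathcal S\subset\mathcal S$. By Lemma 4.3, $Pt_{12}$ is the score of a diagonal linear field. Choose $k$ with $(\omega_1)_k\ne0$. By (8), $E[\sigma'(u_1)u_2\mid s_k]$ is a constant multiple of $s_k$. So is $E[\sigma(u_2)\mid s_k]=A_{2k}s_k$. But their difference is
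$$c\,E[u_2\operatorname{sech}^2u_1-\tanh u_2\mid s_k]\longrightarrow-c\operatorname{sgn}A_{2k}\qquad(s_k\to+\infty),$$
since the integrand is dominated by $C(1+\sum_{l\ne k}|s_l|)$. A multiple of $s_k$ cannot have a finite nonzero limit. Hence $\kappa>0$.

(b) The scores depend continuously on $A$ in $L^2(q)$. By regularity, each $\lambda_j(rA)$ is therefore continuous in $r>0$. As $r\to0$, the score $t_{12}$ for $rA$ tends in $L^2(q)$ to
$$-(\psi(s)\cdot\omega_1)(a_2\cdot s),$$
where $\omega_1$ and $a_2$ belong to $A$. Subtracting a fixed combination of the scores of $\Gamma_{kl}$, $k\ne l$, leaves
$$-\sum_k(\omega_1)_kA_{2k}\,s_k\psi(s_k).$$
This is additive and nonzero. Hence $\lambda_1(rA)\to1$ as $r\to0$. By Lemma 4.4 and the intermediate value theorem, $\lambda_1(rA)=1/2$ for some $r$.

(c) Define the bounded function $\chi$ by $\chi(\sigma(u))=u\sigma'(u)-\sigma(u)$. At $A=r\,\mathrm{Id}$, the difference of the fields of $B_{11}$ and $\Gamma_{11}$ is $r^{-1}\chi(rs_1)e_1$.

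As $r\to\infty$, $\chi(rs_1)$ tends pointwise to the discontinuous function $-c\operatorname{sgn}s_1$. A finite-dimensional space of continuous fields is closed under pointwise limits. So for some $r_0$, the field $\chi(r_0s_1)e_1$ lies outside the span of $\Phi$ and the diagonal linear fields. At $A=r_0\mathrm{Id}$ we thus have $n_0+1$ linearly independent additive scores.

By continuity of these scores and the min–max principle, $\lambda_{n_0+1}(A)>1/2$ for all dense $A$ near $r_0\mathrm{Id}$. Fix one of condition number below $2$. By Lemma 4.4 and continuity, $\lambda_{n_0+1}(rA)=1/2$ for some $r>1$. $\square$

## 5. GENERALIZATIONS

So far $b^*$ has been a local maximum. A global search over bounded weights gives the same result.

**Proposition 5.1.** *Consider free training in the standard model, with $\Phi=0$ and $A$ dense. Let $R$ exceed the operator norms of $A$ and $A^{-1}$, and let $f\to1$ weakly in $L^2(q)$. Then eventually every entropy maximizer among weight matrices of operator norm at most $R$ is given by $b^*$, up to signed permutations of the hidden and output neurons. In particular, its mutual information is $I^*$.*

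*Proof.* Write $\ell_w$ for $\ell_b$. We have
$$\ell_w\le\log|\det W^{(2)}W^{(1)}|+C(1+|s|).$$
Maximizers satisfy $\langle f,\ell_w\rangle\ge0$, so they stay in a compact set of invertible weights. On this set $\langle f,\ell_w\rangle\to E\ell_w$ uniformly. Any limit point $w$ thus has $E\ell_w\ge0$. Since $Ee^{\ell_w}=1$, Jensen's inequality forces $\ell_w=0$. It suffices to show that $w$ equals $w_0$ up to the stated symmetries, because $b^*$ is the only stationary point in $U$.

Put $\Lambda_w=\log(q\circ F_w)+\log|\det DF_w|$, so that $\Lambda_w=\Lambda_{w_0}$. As $\log q_k(y)=-|y|-2\log(1+e^{-|y|})$, we have
$$\Lambda_w(x)=-|W^{(2)}W^{(1)}x|_1+O(1).$$
So $W^{(2)}W^{(1)}$ preserves the $\ell^1$ norm and is a signed permutation. We may assume it is the identity.

Let $\tilde a_j$ be the rows of $W^{(1)}$, and fix $i$. Choose $d\perp a_i$ with no zero coordinate, and not orthogonal to any $a_j$ or $\tilde a_j$ that is not parallel to $a_i$. Consider the even part in $x$ of
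$$\lim_{\tau\to\infty}\big(\Lambda(x+\tau d)+|x+\tau d|_1\big).$$
For $\Lambda_{w_0}$ it is $\log\sigma'(a_i\cdot x)$ plus a constant. For $\Lambda_w$ it is $\log\sigma'(\tilde a_j\cdot x)$ plus a constant if some $\tilde a_j$ is parallel to $a_i$, and it is constant otherwise. So such a row exists, and evaluation at $x=0$ shows that the constants agree. As $\sigma'(u)$ is strictly decreasing in $|u|$, we get $\tilde a_j=\pm a_i$. $\square$

The examples also carry over to bounded hidden activations, as local maxima. Fix one with even sources in the standard model with $\Phi=0$. Multiply each $p_k$ by a smooth even cutoff and renormalize. As the cutoff recedes, $f$ converges boundedly and locally uniformly. Hence $H$ converges in $C^2(U)$ and $b^*$ converges. By (2) and (3), $\rho_{b^*}$ converges in $L^2(q)$. Therefore $\Delta$ and $I^*$ converge too.

For compactly supported sources and $b\in U$, the arguments of $\sigma$ lie in a compact interval. Outside it we may change $\sigma$ into a bounded odd smooth sigmoid. We may also replace each $g_k$ by a positive multiple of $g_k-1/2$, which changes $H$ only by a constant. The sources are then centred both before and after the output activation. Thus $I^*/\Delta$ comes arbitrarily close to $1$ under the hypotheses of [6], even with frozen diagonals.

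## 6. CONCLUSION

In a regular layered model, ME turns asymptotically at most a quarter of a small smooth mismatch into mutual information. Two layers suffice to attain this bound, and for rough sources they can turn almost the whole mismatch into dependence. Frozen diagonals and finite-dimensional adaptation of the outputs leave both worst cases unchanged.

Two questions remain. We have found the limits of $K(L)$ at $0$ and $\infty$, but not its values in between. It would also be useful to know whether the bound $1/4$ holds for identifiable networks with singular Fisher information.

## 7. APPENDIX: PROOFS OF LEMMAS 4.3 AND 4.4

**Proof of Lemma 4.3.** The score of $\phi$ is additive, so assume $\phi=0$. The function $t=t_b$ is continuous and additive, hence
$$t(s)=\sum_kt(s_ke_k)-(N-1)t(0).$$
Since $A$ is dense, every $|u_i|$ grows linearly along each coordinate half-axis. By (7), $t(s_ke_k)$ is affine in $s_k$ up to $o(1)$ as $s_k\to+\infty$, and likewise as $s_k\to-\infty$.

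Fix $i$. Choose $d\perp a_i$ with no zero coordinate and with $a_j\cdot d\ne0$ for $j\ne i$. Such vectors form a dense subset of $a_i^\perp$. For $x\in\mathbb R$ put $s=\sigma(x)\omega_i+\tau d$, and let $\tau\to+\infty$. Additivity gives
$$t(s)=c_1\tau+c_2\sigma(x)+c_3+o(1),\tag{9}$$
with constants independent of $x$.

On the other hand $u_i=x$, while for $j\ne i$
$$u_j=\tau\,a_j\cdot d-c\operatorname{sgn}(a_j\cdot d)+o(1).$$
Each $\psi(s)\cdot\omega_j$ tends exponentially fast to a constant $\beta_j$ independent of $x$. By (7), a row $j\ne i$ of $B$ contributes $B_{jj}-\beta_j(Bu)_j+o(1)$ to $t$. Row $i$ contributes
$$B_{ii}+[\theta(x)-\beta_i\sigma'(x)](Bu)_i+o(1).$$
The contribution of $\Gamma$ has the form (9).

Comparing coefficients of $\tau$ shows that $[\theta(x)-\beta_i\sigma'(x)](BAd)_i$ is independent of $x$. Its odd part is $\theta(x)(BAd)_i$, so $(BAd)_i=0$. The vectors $Ad$ span $e_i^\perp$, so $B_{ij}=0$ for $j\ne i$. As $i$ was arbitrary, $B$ is diagonal.

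Comparing the remaining terms now shows that $B_{ii}\,x[\theta(x)-\beta_i\sigma'(x)]$ is an affine function of $\sigma(x)$. Its even part $B_{ii}\,x\theta(x)$ must be constant, so $B_{ii}=0$.

Finally, for $k\ne l$,
$$0=-\partial_k\partial_lt=\Gamma_{kl}\psi'(s_k)+\Gamma_{lk}\psi'(s_l).$$
Since $\psi'$ is not constant, $\Gamma_{kl}=0$. $\square$

**Proof of Lemma 4.4.** Let $z=As$ and $\omega_i$ refer to the fixed matrix $A$. For the matrix $rA$ we have $u_j=\sigma^{-1}(rz_j)=rz_j+O(1)$, and $\omega_i$ is replaced by $\omega_i/r$ in (7). Define
$$\theta_0(\sigma(u))=u\theta(u),\qquad\theta_1(\sigma(u))=\theta(u).$$
These functions are nonzero and decay exponentially. The first is even and the second is odd.

For $i\ne j$, put $\zeta_{ij}=r^{-1/2}t_{ij}$. From $t_{ii}$ subtract the score of the linear field $z_i\omega_i$. This leaves
$$\theta_0(rz_i)-r^{-1}(\psi(s)\cdot\omega_i)\chi(rz_i),$$
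and we let $\zeta_{ii}$ be $r^{1/2}$ times this function. Up to errors $O(r^{-1/2})$ in $L^2(q)$,
$$\zeta_{ii}=r^{1/2}\theta_0(rz_i),\qquad\zeta_{ij}=r^{1/2}\theta_1(rz_i)z_j.\tag{10}$$

Let $\mathcal S_r'$ be spanned by all $\zeta_{ij}$ and by the functions $\psi(s_k)s_l$, $k\ne l$. We show that the Gram matrix of this family has a positive definite limit. Under $q$, the density $q_z$ of $z$ is positive, continuous and exponentially decaying. For fixed $i$, substitute $x=rz_i$ in (10). The Gram matrix of $(\zeta_{ij})_j$ converges to that of the functions
$$\theta_0(x),\qquad\theta_1(x)z_j\quad(j\ne i)$$
for the measure $q_z(z)|_{z_i=0}\,dx\prod_{j\ne i}dz_j$. These functions are linearly independent. The same substitution shows that inner products between different $i$, and those with the $\psi(s_k)s_l$, tend to zero. The latter functions do not depend on $r$ and are linearly independent by Lemma 4.3. This proves the claim.

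Next, $P(\psi(s_k)s_l)=0$ for $k\ne l$, since both factors have mean zero. To bound the conditional expectation given $s_k$ of a right side of (10), integrate first over some $s_l$ with $l\ne k$. As $A_{il}\ne0$ and $(1+|s_l|)q_l(s_l)$ is bounded, this integration gains a factor $1/r$. The conditional expectation is therefore $O(r^{-1/2}(1+|s_k|))$. Hence $\|P\zeta_{ij}\|\to0$ for all $i,j$.

Together with the limit of the Gram matrix, this shows that the norm of $P$ on $\mathcal S_r'$ tends to zero. The space $\mathcal S_r'$ contains the score space of frozen training, and has codimension $n_0$ in that of free training. Both assertions follow from the min–max principle. $\square$
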